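\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\calS{\mathcal S}
\def\calA{\mathcal A}
\def\calM{\mathcal M}
\def\calP{\mathcal P}
\def\tmu{\tilde\mu}
\def\eps{\varepsilon}

\begin{document}
\title{Tight Convergence Bounds for Policy Gradient\\ under Hadamard Parameterization with a Constant Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact policy gradient under the Hadamard parameterization is considered for tabular discounted MDPs and a constant step size. For steps of order $(1-\gamma)^2$, Liu, Chen and Wei bounded its error by $O\big(\frac{1}{(1-\gamma)^4\tmu^2\lambda k}\big)$. Here $\tmu$ is the smallest initial state probability, and $\lambda$ is the least probability that the iterates ever give to the optimal actions of a state. We first improve this to $O\big(\frac{\log(e/\lambda)}{(1-\gamma)^4\tmu k}\big)$. We then show that no constant step size admits a better bound in these parameters, provided that $\tmu\le1/4$, $\lambda$ is below an absolute constant and $k$ is large. In particular, the horizon exponent $4$ is optimal, already for MDPs with four states and $O(\frac1{1-\gamma})$ actions. Under the same restrictions on $\tmu$ and $\lambda$, we also obtain matching bounds that include the optimal advantage gap, when the gap and the target error are at most $10^{-3}/(1-\gamma)$.
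\end{abstract}

\section{Introduction}
Reinforcement learning studies how an agent should act in an environment that responds to its choices. Its standard model is a Markov decision process (MDP) $\calM(\calS,\calA,P,r,\gamma,\mu)$. In this paper the state space $\calS$ and the action space $\calA$ are finite. Action $a$ at state $s$ earns $r(s,a)$ and leads to a state drawn from $P(\cdot|s,a)$. Rewards are discounted by $\gamma\in[0,1)$, and the first state has distribution $\mu$. A policy $\pi$ has the values
\[
V^\pi(s)=\mathbb E\Big\{\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\pi\Big\},\qquad
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s'),
\]
and the task is to maximize $V^\pi(\mu)=\sum_s\mu(s)V^\pi(s)$. We write $V^*,Q^*$ for the optimal values and $H=1/(1-\gamma)$ for the horizon.

Policy gradient (PG) methods parameterize the policy and follow the gradient of this objective. The Hadamard parameterization, studied for general problems on a simplex in \cite{LMY}, takes $\pi_\theta(a|s)=\theta_{s,a}^2$ with each $\theta_s$ on the unit sphere. Riemannian gradient ascent on this product of spheres is called Hadamard PG.

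\subsection{Motivation}
Liu, Chen and Wei \cite{LCW} analyzed Hadamard PG for constant step sizes $\eta<1/(2H^2)$. When $\eta$ has order $H^{-2}$, their sublinear bound reads
\begin{equation}\label{eq:old}
V^*(\mu)-V^k(\mu)=O\Big(\frac{H^4}{\tmu^2\lambda k}\Big).
\end{equation}
Here $\tmu=\min_s\mu(s)$, and $\lambda$ is the infimum, over states and iterations, of the probability given to optimal actions. They also proved linear convergence after $O(H^4/(\tmu^3\lambda\Delta))$ iterations, where $\Delta$ is the optimal advantage gap. A main point of \eqref{eq:old} is that it lowers the horizon exponent of \cite{Escort} from $6$ to $4$.

There is a natural reason to expect the exponent $3$. To first order, Hadamard PG is natural policy gradient (NPG) with a separate step size at each state, and each of these step sizes is at least of order $\eta\tmu$. With the common step size $\eta\tmu$, the analysis of NPG in \cite{AKLM} gives an error of order $H\log(e/\lambda)/(\eta\tmu k)$, which is $H^3\log(e/\lambda)/(\tmu k)$. We show that this guess has the right dependence on $\lambda$ and $\tmu$, and the wrong dependence on $H$.

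\subsection{Main contributions and related work}
Consider all instances whose parameters are at least $\tmu$, $\lambda$ and $\Delta$, and put $M=\max\{\eps,\Delta\}$. We prove that the worst-case number of iterations needed to reach error $\eps$ is
\begin{equation}\label{eq:answer}
\Theta\left(\frac{H^2\log(1/\lambda)+\log(M/\eps)}{\eta\tmu M}\right),
\end{equation}
with absolute constants. This holds for $\eta<1/(2H^2)$, $\tmu\le1/4$, $M\le H/1000$ and all $\lambda$ below an absolute constant. The lower bound holds for every $\eta>0$, and for $\eta\ge7/H^2$ the error need not decrease at all. Table~\ref{tab} compares the resulting rates.

The main work is the factor $H^2$ in the lower bound. It arises in an MDP where two states take turns being slightly better than each other. The probabilities of their optimal actions rise and fall $\Theta(H)$ times without dropping below $\lambda$. During this time the visitation probabilities of the two states vary by a factor of at most $1.4$. Yet replacing them by their lower bound, which only shortens the step sizes, makes the method faster by a factor of order $H$.

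\begin{table}[ht]
\centering
\caption{Order of the error of Hadamard PG. The first row is as tabulated in \cite{LCW}. The last row requires $\tmu\le1/4$, small $\lambda$ and large $k$, and its instance depends on $k$.}\label{tab}
\vspace{0.1cm}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
\hline
&Error after $k$ iterations&Step size\\\hline
Upper bound \cite{Escort}&$|\calS||\calA|\,\|d^*_\mu/\mu\|_\infty^2\,H^6/(\tmu\lambda k)$&order $H^{-3}/|\calA|$\\\hline
Upper bound \cite{LCW}&$H^4/(\tmu^2\lambda k)$&order $H^{-2}$\\\hline
\textbf{Upper bound, this paper}&$H^4\log(e/\lambda)/(\tmu k)$&order $H^{-2}$\\\hline
\textbf{Lower bound, this paper}&$H^4\log(e/\lambda)/(\tmu k)$&any constant\\\hline
\end{tabular}
\end{table}

\paragraph{Convergence of PG.}
A trajectory constant like $\lambda$ also enters the $O(1/k)$ rate of softmax PG, and it does so polynomially \cite{Mei}. For softmax this is unavoidable: even in a bandit, the time to leave a poor policy can be inversely proportional to the initial probability of the best action \cite{Escort}. Mei and Osband \cite{MO} obtain logarithmic escape times in bandits by gating the gradient. Labbi et al.\ \cite{Labbi} improve the conditioning by changing the parameterization and the regularizer together. Li et al.\ \cite{LWCC} show that softmax PG can take exponential time on a long chain. Like them, we replicate states and design the visitation probabilities. Our question is different, because the trajectory constant is held fixed.

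\paragraph{Convergence of NPG and policy mirror descent.}
NPG has a dimension-free $O(1/k)$ rate \cite{AKLM}. For uniform initialization and step size $1/H$, its worst-case complexity is $\Theta(H^2\log|\calA|/\eps)$ \cite{BK}. Johnson et al.\ \cite{JPR} show that the rate $\gamma^k$ is optimal for policy mirror descent during the first $|\calS|/2$ iterations. These algorithms have no visitation factor in their updates.

Our upper bounds use known ideas. Comparison with a Bellman update in the sup norm appears in \cite{BR,JPR}, and contraction of the non-optimal probabilities appears in \cite{KJVM,LCW}. To our knowledge, the logarithmic bound for Hadamard PG on general MDPs and the matching construction are new.

\subsection{More notations and organization}
\paragraph{Advantages and optimal actions.}
Let $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$ and $A^*(s,a)=Q^*(s,a)-V^*(s)$. The optimal actions at $s$ form the set $\calA_s^*=\{a:A^*(s,a)=0\}$. A superscript $k$ refers to the iterate $\pi^k$. We put
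\[
b_s^k=\sum_{a\notin\calA_s^*}\pi^k(a|s),\qquad e^k(s)=V^*(s)-V^k(s).
\]
The Bellman equations give
\begin{equation}\label{eq:optadv}
A^k(s,a)=e^k(s)-\gamma\sum_{s'}P(s'|s,a)e^k(s')\qquad\text{for }a\in\calA_s^*.
\end{equation}

\paragraph{Visitation weights.}
The discounted visitation distribution is $d_\mu^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s)$, where $s_0\sim\mu$. We work with the weight $w_s^\pi=Hd_\mu^\pi(s)$, which lies in $[\mu(s),H]$.

\medskip
Section~\ref{sec:main} states the results and describes the hard instance. Section~\ref{sec:proofs} proves the theorems from a list of lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:disc} discusses what remains open.

\section{Main results}\label{sec:main}
\subsection{Algorithm}
In policy space, Hadamard PG with step size $\eta$ is the iteration \cite[Algorithm~1]{LCW}
\begin{equation}\label{eq:update}
\pi^{k+1}(a|s)=\pi^k(a|s)\,\frac{\big(1+h_s^kA^k(s,a)\big)^2}{1+(h_s^k)^2v_s^k},\qquad h_s^k=2\eta w_s^k,
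\end{equation}
where $v_s^k=\sum_a\pi^k(a|s)A^k(s,a)^2$. The denominator is the normalizing constant. We call the sequence $(\pi^k)_{k\ge0}$ a \emph{run}.

\subsection{Theoretical results}
From now on $\tmu$, $\lambda$ and $\Delta$ are positive numbers that serve as lower bounds in the following assumptions.

\begin{assumption}[Rewards and exploration]\label{as1}
All rewards lie in $[0,1]$, and $\mu(s)\ge\tmu$ for every $s$.
\end{assumption}
\begin{assumption}[Probability of optimal actions]\label{as2}
The policy $\pi^0$ has full support, and $1-b_s^k\ge\lambda$ for every $s$ and every $k\ge0$.
\end{assumption}
\begin{assumption}[Gap]\label{as3}
$|A^*(s,a)|\ge\Delta$ whenever $a\notin\calA_s^*$.
\end{assumption}

Write $L=2+\log(1/\lambda)$. The first two theorems cover the whole step size range of \cite{LCW}.

\begin{theorem}[Sublinear convergence]\label{thm:sub}
Let $0<\eta<1/(2H^2)$. Under Assumptions~\ref{as1} and~\ref{as2}, for all $k\ge1$,
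\[
\|V^*-V^k\|_\infty\le\frac{4H^2L}{\eta\tmu k}.
\]
\end{theorem}

\begin{theorem}[Linear convergence]\label{thm:lin}
Suppose in addition that Assumption~\ref{as3} holds, and let $k_0=\lceil8H^2L/(\eta\tmu\Delta)\rceil$. For all $k\ge k_0$,
\[
\max_sb_s^k\le\exp\big(-\eta\tmu\Delta(k-k_0)\big),\qquad
\|V^*-V^k\|_\infty\le H\Delta\exp\big(-\eta\tmu\Delta(k-k_0)\big).
\]
\end{theorem}

Fix $\gamma,\eta,\tmu,\lambda,\Delta$. Define the worst-case iteration count
\[
N(\eps)=\sup\ \inf\{k\ge0:V^*(\mu)-V^k(\mu)\le\eps\},
\]
where the supremum is over all finite MDPs with discount $\gamma$ and all initial policies for which Assumptions~\ref{as1}--\ref{as3} hold.

\begin{theorem}[Lower bound]\label{thm:low}
There are absolute constants $c>0$ and $\lambda_0\in(0,1/2]$ with the following property. Let $\gamma\in[0,1)$, $\eta>0$, $\eps>0$, $\tmu\le1/4$, $\lambda\le\lambda_0$ and $M=\max\{\eps,\Delta\}\le H/1000$. Then
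\[
N(\eps)\ge c\,\frac{H^2\log(1/\lambda)+\log(M/\eps)}{\eta\tmu M}.
\]
If $\eta\ge7/H^2$, then $N(\eps)=\infty$. The instances used have $O(H)$ actions, and at most four states when $\tmu=1/4$.
\end{theorem}

\begin{corollary}[Worst-case complexity]\label{cor}
Under the conditions of Theorem~\ref{thm:low}, $N(\eps)$ has the order \eqref{eq:answer} for every $\eta<1/(2H^2)$. Moreover,
\[
\inf_{\eta>0}N(\eps)=\Theta\left(\frac{H^4\log(1/\lambda)+H^2\log(M/\eps)}{\tmu M}\right).
\]
\end{corollary}

\begin{remark}
Take $\Delta=\eps$, $\tmu=1/4$ and $\lambda=\lambda_0$. The corollary then gives $\Theta(H^4/\eps)$. Thus the factor $H^4$ in \eqref{eq:old} cannot be reduced, even at the price of a worse dependence on $\tmu$ and $\lambda$. The term $\log(M/\eps)$ shows that the exponent $\eta\tmu\Delta$ in Theorem~\ref{thm:lin} has the right order. For $\eta$ of order $H^{-2}$, this is also the order of the local rate in \cite{LCW}.
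\end{remark}

\subsection{The hard instance}\label{sec:inst}
In this subsection, and in Lemmas~\ref{lem:two}--\ref{lem:tail}, we assume
\begin{equation}\label{eq:standing}
\tmu\le\tfrac14,\qquad 0<\eta\le7/H^2,\qquad 0<E\le H/28.
\end{equation}
The number $E$ sets the size of the error. Note that $2\eta HE\le1/2$.

\paragraph{States.}
There are two absorbing states: a goal with reward $1$ and a trap with reward $0$. At each of them all actions are identical. There are also $\lfloor1/(4\tmu)\rfloor$ identical copies of a pair of \emph{decision states} $\{1,2\}$. Every decision state has initial probability $\tmu$, so together they have probability between $1/4$ and $1/2$. The absorbing states share the rest equally. All copies start with the same policy and therefore evolve identically, so we follow a single pair. The partner of $s$ is $\bar s=3-s$.

\paragraph{Actions.}
The \emph{relay} action $\star$ earns $1$ and moves to the partner. An \emph{exit} has a level $\ell\in[0,E]$ and a parameter $\beta\in[3/4,1]$. It earns $1-\beta\ell/H$. It stays in place with probability $(1-\beta)/\gamma$, moves to the trap with probability $\beta\ell/H$, and otherwise moves to the goal. We use $\beta<1$ only when $\gamma\ge1/2$, so these are valid probabilities. For $\beta=1$ the staying probability is zero.

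Suppose now that $H\ge4000$, and set
\[
\xi=10^{-3},\qquad n=\lfloor\xi H/4\rfloor,\qquad\delta=\frac E{4n},\qquad\text{so that}\quad (1-\gamma)E\le\xi\delta.
\]
The MDP $\calM(\beta)$ gives each decision state the relay and $n$ exits, numbered $j=0,\dots,n-1$. Exit $j$ at $s$ has a parameter $\beta_{s,j}\in[3/4,1]$, to be chosen later. Its level $\ell_{s,j}$ and an associated sign are
\[
(\ell_{s,j},\sigma_{s,j})=\begin{cases}(E-(2j+1)\delta,\ -1)&\text{if $s+j$ is even ($s$ \emph{leads})},\\
(E-2j\delta,\ +1)&\text{if $s+j$ is odd ($s$ \emph{lags}).}\end{cases}
\]
Thus $\ell_{s,j}-\ell_{\bar s,j}=\sigma_{s,j}\delta$. The levels at a state lie in $[E/2,E]$ and decrease in steps of $\delta$ or $3\delta$.

Relaying forever has value $H$, which is optimal. For a policy $\pi$ with errors $e(s)=H-V^\pi(s)$, the Bellman equations give
\[
H-Q^\pi(s,\star)=\gamma e(\bar s),\qquad H-Q^\pi(s,j)=\beta_{s,j}\ell_{s,j}+(1-\beta_{s,j})e(s).
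\]
So the relay is the only optimal action, and the gap is at least $3E/8$. If the larger of the two errors exceeded $E$, all these quantities would be smaller than it, which is impossible. Hence $V^*(s)-Q^\pi(s,a)\le E$ for all $\pi,s,a$. The advantages and weights satisfy
\begin{gather}
A^\pi(s,\star)=e(s)-\gamma e(\bar s),\qquad A^\pi(s,j)=\beta_{s,j}\big(e(s)-\ell_{s,j}\big),\label{eq:adv}\\
w_s=\tmu+w_s\sum_j\pi(j|s)(1-\beta_{s,j})+\gamma\pi(\star|\bar s)w_{\bar s}.\label{eq:w}
\end{gather}

\paragraph{The intended run.}
Fix an integer $T\ge1/\xi$, and put $\alpha=4\eta\tmu\delta\le1$ and $D=\alpha T$. \emph{Phase $j$} consists of the iterations $jT\le k<(j+1)T$, and $j(k)$ denotes the phase of $k$. We call $k$ \emph{central} if $\xi T\le k-j(k)T\le(1-\xi)T$.

In phase $j$ both states should mostly play exit $j$. The relay then loses probability at the leader and gains probability at the other state. In the next phase the roles are reversed. Formally, let $\calP$ be the set of policy sequences $(\pi^k)_{0\le k<nT}$ on the pair such that, for all $s,k$ and with $j=j(k)$,
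\begin{align}
\pi^k(\star|s)+\sum_{|i-j|\ge2}|i-j|\,\pi^k(i|s)&\le\xi\,\pi^k(j|s),\label{eq:P1}\\
\pi^k(i|s)&\le\pi^k(j|s)&&\text{if }|i-j|=1,\label{eq:P2}\\
\pi^k(i|s)&\le\xi\,\pi^k(j|s)&&\text{if $|i-j|=1$ and $k$ is central.}\label{eq:P3}
\end{align}
This set is nonempty, compact and convex. Its members need not obey \eqref{eq:update}. A fixed point argument will produce a $\beta$ for which one of them does.

\subsection{Comparison algorithm without visitation weights}
On the slow run we will have $\tmu\le w_s^k\le1.4\tmu$ at the decision states for all $k<nT$. This small variation accounts for a full factor of $H$, as the following adaptation of the NPG analysis in \cite{AKLM} shows.

\begin{theorem}[Constant weights]\label{thm:frozen}
Let the rewards lie in $[0,1]$, let $0<\eta<1/(2H^2)$ and $\tmu\le1/4$, and run \eqref{eq:update} with every $w_s^k$ replaced by $\tmu$. If $\pi^0$ has full support and $1-b_s^0\ge\lambda$ for all $s$, then for all $k\ge1$,
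\[
\|V^*-V^k\|_\infty\le\frac{HL}{2\eta\tmu k}.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}
The proofs rest on six lemmas. The first is quoted from the literature, and the others are proved in Section~\ref{sec:lemmas}.

\begin{lemma}[Performance difference \cite{KL}]\label{lem:pdl}
For policies $\pi,\pi'$ and a state $s$, with $d_s^{\pi'}$ the visitation distribution started at $s$,
\[
V^{\pi'}(s)-V^\pi(s)=H\sum_{s'}d_s^{\pi'}(s')\sum_a\pi'(a|s')A^\pi(s',a).
\]
\end{lemma}

\begin{lemma}[Monotonicity and normalization]\label{lem:mono}
Suppose that $V^*(s)-Q^\pi(s,a)\le B$ for all $\pi,s,a$, and that $2\eta HB<1$. Run \eqref{eq:update} from a policy of full support, with arbitrary $h_s^k\in(0,2\eta H]$. Then $|h_s^kA^k(s,a)|\le2\eta HB$, all iterates have full support, and $V^{k+1}\ge V^k$ at every state. Moreover, for $k_1\le k_2$,
\begin{equation}\label{eq:growth}
\log\frac{\pi^{k_2}(a|s)}{\pi^{k_1}(a|s)}\ge\sum_{k=k_1}^{k_2-1}2\log\big(1+h_s^kA^k(s,a)\big)-2.
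\end{equation}
\end{lemma}
We use this lemma with $B=H$ for the upper bounds, and with $B=E$ for $\calM(\beta)$.

\begin{lemma}[Large steps]\label{lem:large}
If $\eta\ge7/H^2$, there is an instance with two states and two actions that satisfies Assumptions~\ref{as1}--\ref{as3} with $\tmu=\lambda=1/2$ and $\Delta=H$, and has $V^*(\mu)-V^k(\mu)\ge H/10$ for all $k$.
\end{lemma}

\begin{lemma}[Two exits]\label{lem:two}
Let $\lambda\le1/2$ and $E=32M$, where $M=\max\{\eps,\Delta\}$. An instance with two actions on the states of Section~\ref{sec:inst} shows that
\[
N(\eps)\ge\frac{\log(1/\lambda)+\log(M/\eps)}{256\,\eta\tmu M}.
\]
\end{lemma}

Given $\beta$ and a sequence in $\calP$, evaluate each $\pi^k$ in $\calM(\beta)$ and define
\[
m^k(s,a)=2\log\big(1+2\eta w_s^kA^k(s,a)\big),\qquad
R_{s,j}(k)=\sum_{t=jT}^{k-1}\big(m^t(s,\star)-m^t(s,j)\big).
\]
Since $2\eta HE\le1/2$, these are well defined and continuous in the sequence and in $\beta$.

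\begin{lemma}[Drifts]\label{lem:drift}
For every sequence in $\calP$, every $\beta\in[3/4,1]^{2n}$, every decision state $s$ and every phase $j$, the following hold.
\begin{enumerate}
\item[(i)] If $k$ is in phase $j$, then $\tmu\le w_s^k\le1.4\tmu$ and $|e^k(s)-\ell_{s,j}|\le2\delta$. If $k$ is also central, then $|e^k(s)-\ell_{s,j}|\le9\xi\delta$.
\item[(ii)] If $k$ is in phase $j$ and $i\ne j$ is an exit, then $\operatorname{sgn}(i-j)\big(m^k(s,i)-m^k(s,j)\big)\ge\alpha/5$.
\item[(iii)] If $jT\le k\le(j+1)T$, then $\big|R_{s,j}(k)-\sigma_{s,j}\alpha(k-jT)/\beta_{s,j}\big|\le D/10$.
\end{enumerate}
\end{lemma}

Assumption~\ref{as2} concerns all iterations, so the run must also be controlled after its last phase.

\begin{lemma}[The rest of the run]\label{lem:tail}
Consider a run of full support on $\calM(\beta)$. Suppose that at iteration $k_1$ both relay probabilities are at least $\exp(-U)$, and that $e^{k_1}(s)<\min_i\ell_{\bar s,i}$ for one of the decision states $s$. Then both relay probabilities are at least $\exp(-10U-20)$ for all $k\ge k_1$.
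\end{lemma}

\subsection{Proof of Theorem~\ref{thm:sub}}
The proof in \cite{LCW} bounds the gain of a single step, and that bound is proportional to $\lambda$. Here we consider many steps at once. As long as the error at a state remains close to the largest error, the probability of its optimal actions grows geometrically.

\begin{proof}
Let $q=(1+\gamma)/2$. Suppose that $\|e^{k_1}\|_\infty\le F$, where $0<F\le H$. Put
\[
x=\eta\tmu F/H\le1,\qquad k_2=k_1+\lfloor L/x\rfloor+1.
\]
We claim that $\|e^{k_2}\|_\infty\le qF$. Otherwise $e^{k_2}(s)>qF$ for some $s$. By monotonicity and \eqref{eq:optadv}, every $a\in\calA_s^*$ then satisfies
\[
A^k(s,a)\ge qF-\gamma F=\frac F{2H}\qquad(k_1\le k<k_2),
\]
so $h_s^kA^k(s,a)\ge x$. Since $2\log(1+x)\ge x$ on $[0,1]$, inequality \eqref{eq:growth} gives
\[
1-b_s^{k_2}\ge\lambda\exp\big((k_2-k_1)x-2\big)>1.
\]
This contradiction proves the claim. Note that $k_2-k_1\le2L/x=2HL/(\eta\tmu F)$.

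Given $\eps>0$, apply the claim successively with $F=H,qH,q^2H,\dots$ for as long as $F>\eps$. The reciprocals of these values sum to at most $1/((1-q)\eps)=2H/\eps$. The error is therefore at most $\eps$ after at most $4H^2L/(\eta\tmu\eps)$ iterations, and it stays so. Take $\eps=4H^2L/(\eta\tmu k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}
\begin{proof}
Let $\varrho=\exp(-\eta\tmu\Delta)$. For $k\ge k_0$, Theorem~\ref{thm:sub} gives $\|e^k\|_\infty\le\Delta/2$. Hence $A^k(s,a)-A^k(s,a')\ge\Delta/2$ for $a\in\calA_s^*$ and $a'\notin\calA_s^*$. All the numbers $1+h_s^kA^k(s,\cdot)$ lie in $(0,2)$, so
\[
\left(\frac{1+h_s^kA^k(s,a')}{1+h_s^kA^k(s,a)}\right)^2\le\Big(1-\frac{h_s^k\Delta}4\Big)^2\le\varrho.
\]
Thus each step multiplies $\pi^k(a'|s)/(1-b_s^k)$ by at most $\varrho$. Since $Q^{k_0}\le Q^*$,
\[
\Delta b_s^{k_0}\le\sum_a\pi^{k_0}(a|s)|A^*(s,a)|\le e^{k_0}(s)\le\Delta/2.
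\]
It follows that $\pi^k(a'|s)\le2\varrho^{k-k_0}\pi^{k_0}(a'|s)$. Summing over $a'$ gives $b_s^k\le\varrho^{k-k_0}$ and $\sum_a\pi^k(a|s)|A^*(s,a)|\le\Delta\varrho^{k-k_0}$. Lemma~\ref{lem:pdl}, with $\pi$ optimal and $\pi'=\pi^k$, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
Two things must be arranged in $\calM(\beta)$. Each exit must overtake its predecessor on time, which determines the initial policy. Each swing of a relay probability must exactly undo the previous one, which determines $\beta$. Exactness matters because the number of phases grows with $H$ while $\lambda$ stays fixed. We obtain both from Brouwer's theorem: a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

\begin{proof}
Lemma~\ref{lem:large} settles the case $\eta\ge7/H^2$. Otherwise put $E=32M$, so that \eqref{eq:standing} holds. If $H<4000$, the bound follows from Lemma~\ref{lem:two}. If $H\ge4000$, that lemma supplies the term $\log(M/\eps)$, and it remains to prove
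\begin{equation}\label{eq:goal}
N(\eps)\ge c'\,\frac{H^2\log(1/\lambda)}{\eta\tmu M}
\end{equation}
for an absolute $c'>0$. Choose an absolute constant $D_0\ge1/\xi$ such that
\begin{equation}\label{eq:D0}
\exp(-\xi D_0/5)\le\xi,\qquad \exp(-D_0/2)+2\sum_{i\ge2}i\exp\big(-(i-1)D_0/5\big)\le\xi.
\end{equation}
Set $\lambda_0=\exp(-62D_0)$ and $T=\lfloor\log(1/\lambda)/(31\alpha)\rfloor$. Since $\alpha\le1$ and $\lambda\le\lambda_0$,
\[
D_0\le\tfrac1{62}\log(1/\lambda)\le D\le\tfrac1{31}\log(1/\lambda),\qquad T\ge D\ge1/\xi.
\]

\emph{Step 1: the map.}
Take $((\pi^k),\beta)\in\calP\times[3/4,1]^{2n}$ and compute $m^k$ and $R_{s,j}$. For the exits, define numbers $z^k(s,i)$, $0\le k<nT$, by
\begin{equation}\label{eq:z}
z^{k+1}(s,i)=z^k(s,i)+m^k(s,i),\qquad z^0(s,0)=0,\qquad z^{iT}(s,i)=z^{iT}(s,i-1)\quad(1\le i<n).
\end{equation}
These conditions determine $z$ uniquely, by induction on $i$. Let $X_{s,j}=-D$ if $s$ leads in phase $j$, and $X_{s,j}=-13D/6$ if it lags. Then $X_{s,j+1}-X_{s,j}=\frac76\sigma_{s,j}D$. For $k$ in phase $j$, put
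\begin{equation}\label{eq:zstar}
z^k(s,\star)=z^k(s,j)+X_{s,j}+R_{s,j}(k).
\end{equation}
The image of $((\pi^k),\beta)$ is defined by
\[
\hat\pi^k(a|s)\propto\exp z^k(s,a),\qquad
\hat\beta_{s,j}=\operatorname{Proj}_{[3/4,1]}(\beta_{s,j}+f_{s,j}),\qquad
f_{s,j}=\frac{\sigma_{s,j}R_{s,j}((j+1)T)}D-\frac76.
\]
This map is continuous.

\emph{Step 2: the image sequence lies in $\calP$.}
Fix $s$ and an exit $i$, and let $g^k=z^k(s,i)-z^k(s,j(k))$. By the last condition in \eqref{eq:z},
\[
g^{k+1}-g^k=m^k(s,i)-m^k(s,j(k)),
\]
also when $k+1$ starts a new phase. Moreover $g^k=0$ for $iT\le k\le(i+1)T$, $k<nT$. Lemma~\ref{lem:drift}(ii) therefore gives
\[
g^k\le-\frac\alpha5(iT-k)\quad\text{if }i>j(k),\qquad
g^k\le-\frac\alpha5\big(k-(i+1)T\big)\quad\text{if }i<j(k).
\]
So in phase $j\ne i$ the ratio $\hat\pi^k(i|s)/\hat\pi^k(j|s)$ is at most $\exp(-(|i-j|-1)D/5)$. For central $k$ it is also at most $\exp(-\xi D/5)$.

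For the relay, Lemma~\ref{lem:drift}(iii) gives $-\frac1{10}D\le\sigma_{s,j}R_{s,j}(k)\le(\frac43+\frac1{10})D$. With either value of $X_{s,j}$, it follows that
\begin{equation}\label{eq:relay}
\exp(-3D)\le\frac{\hat\pi^k(\star|s)}{\hat\pi^k(j|s)}\le\exp(-D/2).
\end{equation}
By \eqref{eq:D0}, conditions \eqref{eq:P1}--\eqref{eq:P3} hold for $(\hat\pi^k)$. Hence the map has a fixed point, which we denote by $((\pi^k),\beta)$.

\emph{Step 3: the fixed point is a run.}
Lemma~\ref{lem:drift}(iii) gives $|f_{s,j}-(1/\beta_{s,j}-7/6)|\le1/10$. If $f_{s,j}>0$, the fixed point equation forces $\beta_{s,j}=1$, and then $f_{s,j}\le-1/6+1/10<0$. If $f_{s,j}<0$, it forces $\beta_{s,j}=3/4$, and then $f_{s,j}\ge1/6-1/10>0$. So $f_{s,j}=0$, which means
\[
X_{s,j}+R_{s,j}((j+1)T)=X_{s,j+1}\qquad(j<n-1).
\]
Within a phase, \eqref{eq:z} and \eqref{eq:zstar} give $z^{k+1}(s,\star)=z^k(s,\star)+m^k(s,\star)$. The last display and the last condition in \eqref{eq:z} extend this identity across phase boundaries. Consequently
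\[
\pi^{k+1}(a|s)\propto\pi^k(a|s)\big(1+2\eta w_s^kA^k(s,a)\big)^2
\]
for all actions. Thus $(\pi^k)_{k<nT}$ is the beginning of the run from $\pi^0$, and $\pi^0$ has full support.

\emph{Step 4: the assumptions hold.}
Assumption~\ref{as1} holds by construction. Assumption~\ref{as3} holds because $3E/8\ge\Delta$. Conditions \eqref{eq:P1} and \eqref{eq:P2} give $\pi^k(j(k)|s)>1/4$. By \eqref{eq:relay},
\begin{equation}\label{eq:strict1}
\pi^k(\star|s)>\exp(-3D-2)\qquad(k<nT,\ s=1,2).
\end{equation}
Let $k_1$ be a central iteration of the last phase, and let $s$ be the leader of that phase. Lemma~\ref{lem:drift}(i) gives
\begin{equation}\label{eq:strict2}
e^{k_1}(s)<\ell_{s,n-1}+\delta=\min_i\ell_{\bar s,i}.
\end{equation}
Apply Lemma~\ref{lem:tail} with $U=3D+2$. At every iteration, both relay probabilities are at least $\exp(-30D-40)\ge\exp(-31D)\ge\lambda$. At the absorbing states all actions are optimal. So Assumption~\ref{as2} holds.

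\emph{Step 5: the run is slow.}
For $k<nT$, Lemma~\ref{lem:drift}(i) gives $e^k(s)\ge E-(2n+1)\delta\ge E/4$ at the decision states. These have total initial probability at least $1/4$, so
\begin{equation}\label{eq:strict3}
V^*(\mu)-V^k(\mu)\ge E/16>\eps\qquad(k<nT).
\end{equation}
Finally, $\alpha=\eta\tmu E/n$ and $n\ge\xi H/8$. Therefore
\[
N(\eps)\ge nT=\frac{n^2D}{\eta\tmu E}\ge\frac{\xi^2}{64\cdot62\cdot32}\cdot\frac{H^2\log(1/\lambda)}{\eta\tmu M},
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{remark}
If more actions are allowed, the slow run can start from the uniform policy. Steps 4 and 5 need only the finitely many strict inequalities in \eqref{eq:strict1}--\eqref{eq:strict3}. By continuity, we may perturb $\pi^0$ so that its entries are rational with a common denominator. Then replace each action by as many identical copies as its numerator. The total probability of the copies of an action obeys \eqref{eq:update}, so the values and $b_s^k$ are unchanged by this replacement.
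\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\eta<1/(2H^2)$. We have $L\le4\log(1/\lambda)$ and $\eta\tmu M\le1$. If $\eps\ge\Delta$, Theorem~\ref{thm:sub} gives the upper bound in \eqref{eq:answer}. If $\eps<\Delta$, Theorem~\ref{thm:lin} gives $N(\eps)\le k_0+\lceil\log(H\Delta/\eps)/(\eta\tmu\Delta)\rceil$, and $\log H$ is absorbed by $H^2L$. The lower bound is Theorem~\ref{thm:low}. For the infimum, take $\eta=1/(4H^2)$ in the upper bound, and recall that $N(\eps)$ is finite only if $\eta<7/H^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frozen}}
With a constant weight, positive and negative advantages enter with the same coefficient. They can therefore be summed over the whole run.

\begin{proof}
Let $h=2\eta\tmu\le1/(4H^2)$. Choose $s$ to maximize $\sum_{t<k}e^t(s)$, and call the maximum $S$. For $a\in\calA_s^*$, equation \eqref{eq:optadv} and $0\le e^t\le H$ give
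\[
\sum_{t<k}A^t(s,a)\ge S/H,\qquad \sum_{t<k}A^t(s,a)^2\le2HS.
\]
Use \eqref{eq:growth} and the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. This yields
\[
\log\frac{\pi^k(a|s)}{\pi^0(a|s)}\ge\frac{2hS}H-4h^2HS-2\ge\frac{hS}H-2.
\]
The optimal actions at $s$ start with probability at least $\lambda$ and end with probability at most $1$. Hence $S\le HL/h$. By monotonicity, $k\|e^k\|_\infty\le S$.
\end{proof}

\section{Proofs of technical lemmas}\label{sec:lemmas}
\subsection{Proof of Lemma~\ref{lem:mono}}
Both $Q^k(s,a)$ and $V^k(s)$ lie in $[V^*(s)-B,V^*(s)]$. So $|h_s^kA^k(s,a)|\le2\eta HB<1$, and full support is preserved. As in \cite[Lemma~3.3]{LCW}, expand \eqref{eq:update} and use $\sum_a\pi^k(a|s)A^k(s,a)=0$:
\[
\sum_a\pi^{k+1}(a|s)A^k(s,a)
=\frac{h_s^k\sum_a\pi^k(a|s)A^k(s,a)^2\big(2+h_s^kA^k(s,a)\big)}{1+(h_s^k)^2v_s^k}\ge\frac{h_s^kv_s^k}2.
\]
Since $Hd_s^{\pi}(s)\ge1$ for every policy, Lemma~\ref{lem:pdl} gives $V^{k+1}(s)-V^k(s)\ge h_s^kv_s^k/2\ge0$. Thus $\sum_kh_s^kv_s^k\le2B$, and
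\[
\sum_k\log\big(1+(h_s^k)^2v_s^k\big)\le2\eta H\cdot2B\le2.
\]
Taking logarithms in \eqref{eq:update} and summing proves \eqref{eq:growth}.

\subsection{Proof of Lemma~\ref{lem:large}}
Take a state $s$ and an absorbing trap with reward $0$, each with initial probability $1/2$. At $s$, one action earns $1$ and stays. The other earns $0$ and enters the trap, so the gap is $H$. If the first action has probability $p$, then
\[
V(s)=\frac p{1-\gamma p},\qquad w_s=\frac1{2(1-\gamma p)},
\]
and the two advantages are $(1-p)/(1-\gamma p)$ and $-p/(1-\gamma p)$. The two factors $1+2\eta w_sA$ are negatives of each other exactly when
\[
\eta(2p-1)=2(1-\gamma p)^2.
\]
At $p=1/2$ the left side is the smaller one. At $p_1=1-1/(4H)$ we have $1-\gamma p_1\le5/(4H)$, so the right side is at most $25/(8H^2)$, while the left side is at least $7/(2H^2)$. Hence there is a root $p\in(1/2,p_1)$. At this root the two squared factors are equal and positive, so the policy never changes. Its error is
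\[
V^*(\mu)-V(\mu)=\frac H2\cdot\frac{1-p}{1-\gamma p}\ge\frac H2\cdot\frac{1-p_1}{1-\gamma p_1}\ge\frac H{10}.
\]

\subsection{Proof of Lemma~\ref{lem:two}}
Give each decision state just two exits, both with $\beta=1$, of levels $0$ and $E$. The first is optimal, the gap is $E\ge\Delta$, and $h_s^k=h:=2\eta\tmu$ with $hE\le1/2$. Start the optimal exit with probability $\lambda$. Each step multiplies the odds $b/(1-b)$ of the other exit by
\[
\left(\frac{1-h(1-b)E}{1+hbE}\right)^2\in\big[(1-hE)^2,1\big]\subset\big[\exp(-4hE),1\big].
\]
So Assumption~\ref{as2} holds, and the odds at iteration $k$ are at least $\exp(-8\eta\tmu Ek)/(2\lambda)$. The error is at least $Eb/4=8Mb$. If it is at most $\eps$, then $b\le\eps/(8M)$, and the odds are at most $\eps/(2M)$. Comparing the two bounds gives $8\eta\tmu Ek\ge\log(1/\lambda)+\log(M/\eps)$.

\subsection{Proof of Lemma~\ref{lem:drift}}
Fix an iteration in phase $j$ and omit its superscript. Put
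\[
y_s=\frac{e(s)-\ell_{s,j}}\delta,\qquad Y=\max\{|y_1|,|y_2|\},\qquad u_{s,i}=\frac{\ell_{s,i}-\ell_{s,j}}\delta.
\]
Then $u_{s,i}$ has the sign of $j-i$, and $|i-j|\le|u_{s,i}|\le3|i-j|$. By \eqref{eq:adv},
\begin{equation}\label{eq:scaled}
\frac{A(s,i)}\delta=\beta_{s,i}(y_s-u_{s,i}),\qquad
\frac{A(s,\star)}\delta=\sigma_{s,j}+y_s-\gamma y_{\bar s}+\frac{(1-\gamma)\ell_{\bar s,j}}\delta.
\end{equation}
The last term lies in $[0,\xi]$.

\paragraph{Proof of (i).}
In the identity $\sum_a\pi(a|s)A(s,a)=0$, bound the relay and the exits with $|i-j|\ge2$ by \eqref{eq:P1}. This gives
\[
\Big|\sum_{|i-j|\le1}\pi(i|s)\beta_{s,i}(y_s-u_{s,i})\Big|\le\xi\,\pi(j|s)(2Y+3).
\]
Let $\bar u_s$ be the mean of the $u_{s,i}$, $|i-j|\le1$, with weights $\pi(i|s)\beta_{s,i}$. These weights sum to at least $\frac34\pi(j|s)$, so $|y_s-\bar u_s|\le4\xi(Y+1)$.

The two neighbors of $j$ contribute to $\bar u_s$ with opposite signs, and $u_{s,j}=0$. So \eqref{eq:P2} gives $|\bar u_s|\le3/(1+\frac34)=12/7$. At a central iteration, \eqref{eq:P3} gives $|\bar u_s|\le4\xi$. Therefore
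\[
Y\le\frac{12/7+4\xi}{1-4\xi}\le2\quad\text{always},\qquad Y\le\frac{8\xi}{1-4\xi}\le9\xi\quad\text{at central iterations}.
\]
By \eqref{eq:w}, $W=\max\{w_1,w_2\}$ satisfies $W\le\tmu+W/4+\xi W$. Hence $W\le1.4\tmu$.

\paragraph{Proof of (ii).}
By (i) and \eqref{eq:standing}, $|2\eta w_sA(s,a)|\le\eta E\le1/(4H)\le\xi$. For any two actions, the mean value theorem gives
\begin{equation}\label{eq:mvt}
m(s,a)-m(s,a')=\frac\alpha{1+\zeta}\cdot\frac{w_s}\tmu\cdot\frac{A(s,a)-A(s,a')}\delta\qquad\text{for some }|\zeta|\le\xi.
\end{equation}
For an exit $i\ne j$, \eqref{eq:scaled} yields
\[
\operatorname{sgn}(i-j)\,\frac{A(s,i)-A(s,j)}\delta\ge\beta_{s,i}|u_{s,i}|-|\beta_{s,i}-\beta_{s,j}|\,|y_s|\ge\frac34-\frac24=\frac14.
\]
Since $w_s\ge\tmu$, the claim follows from \eqref{eq:mvt}.

\paragraph{Proof of (iii).}
By \eqref{eq:scaled},
\begin{equation}\label{eq:relaydrift}
\left|\frac{A(s,\star)-A(s,j)}\delta-\sigma_{s,j}\right|\le\frac54Y+\xi.
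\end{equation}
At a central iteration the right side is at most $13\xi$. There we also have $\pi(j|s)\ge1-3\xi$, so \eqref{eq:w} gives $|\beta_{s,j}w_s-\tmu|\le(\frac34\xi+\xi)W\le3\xi\tmu$. Substituting into \eqref{eq:mvt},
\[
\big|m(s,\star)-m(s,j)-\sigma_{s,j}\alpha/\beta_{s,j}\big|\le18\xi\alpha/\beta_{s,j}\le24\xi\alpha.
\]
At any other iteration, \eqref{eq:mvt}, \eqref{eq:relaydrift} and (i) bound the same difference by $7\alpha$. A phase has at most $2\xi T+1\le3\xi T$ such iterations. Summing over any initial part of the phase gives a total deviation of at most $(24+21)\xi D\le D/10$.

\section{Discussion}\label{sec:disc}
We have determined the worst-case complexity of Hadamard PG in the parameters used in \cite{LCW}, within the ranges of Corollary~\ref{cor}. The factor $1/\lambda$ can be replaced by its logarithm, and $1/\tmu^2$ by $1/\tmu$. The fourth power of the horizon is necessary.

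The results have three limits. First, $\lambda$ is a property of the run, as it is in \cite{LCW,Escort}, and we do not bound it in terms of the MDP. Second, the slow instance has $\Theta(H)$ distinct actions, most of which start with very small probability. We do not know the optimal horizon exponent when $|\calA|$ is bounded, or when $\lambda$ exceeds $\lambda_0$. Third, the lower bound concerns a constant step size that is chosen before the instance. It says nothing about varying or adaptive step sizes.

\end{document}
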